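# A universal confidence set for bounded count regression functions and its efficiency against finite-range kernel diagnostics

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric start for a count regression function is usually checked through a kernel estimate of its correction. We ask how much any check of this kind can establish when nothing is assumed about the design or the regression function. The covariates lie in $\mathbb N^d$, the response is a bounded count, and the start takes finitely many values. We construct one confidence set, valid for every law and sample size, and compare it with all tests that use the covariates only through differences of bounded length. Such a test may be tailored to the true law. Suppose that it uses $(1-\epsilon)n$ observations and has vanishing size on an $\epsilon$-neighbourhood of the null hypothesis. Suppose also that it has non-vanishing power at the true law and at all its subpopulations of probability at least $1-\epsilon$. Then the confidence set, computed from $n$ observations, excludes the hypothesis with probability tending to one. This holds for every fixed $\epsilon>0$, uniformly over laws and hypotheses. It yields bounds, optimal in the same sense, for the lack of fit and for the differences in squared smoothing bias between additive, multiplicative and unguided kernel estimators.

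**Keywords:** Discrete multivariate kernel; Semiparametric count regression; Model diagnostics; Distribution-free inference; Instance optimality

## 1 Introduction

Kernel estimators guided by a parametric start were introduced by Hjort and Glad (1995) for densities and by Glad (1998) for regression. Djerroud, Senga Kiessé and Adjabi (2020) developed them for vectors of count covariates. Given iid pairs $(X_i,Y_i)$ and a start $r$, they write the regression function as

$$m=r+\delta\qquad\text{or}\qquad m=r\,\omega ,$$

and estimate the correction $\delta$ or $\omega$ with a discrete kernel. They accept the start when about 95% of the standardized corrections lie in $[-1.96,1.96]$. In their simulations this proportion is 95.6% for a nearly correct start and 93% for a deliberately wrong one. It is natural to ask what the best diagnostic of this kind could establish, and whether one procedure can be best for all designs and all questions.

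Distribution-free theory gives a partial answer. Confidence intervals for $m(X)$ cannot shrink under a nonatomic design (Barber, 2020). Lee and Barber (2021) showed that they cannot shrink when the effective number of cells is much larger than $n^2$. Below that threshold they obtained shrinking intervals, given a good start and a good prior list of the likely cells.

Without such a list, the closest results concern label-invariant properties of a discrete distribution. The canonical tester of Valiant (2011) is optimal in the worst case for weakly continuous properties, up to a subpolynomial factor. Valiant and Valiant (2011) obtained nearly optimal worst-case estimators of linear properties. Profile maximum likelihood competes with estimators whose error probability is of order $e^{-c\sqrt n}$ (Acharya et al., 2017).

Optimality at each individual law is harder. Blanc, Canonne and Waingarten (2025) attained it for uniformity testing, up to polylogarithmic factors, and asked about other symmetric properties. Acharya et al. (2011, 2012) showed that a polynomial loss is unavoidable in some problems if competition is required to be exact. These works ignore which cells are neighbours, so they do not cover kernel diagnostics.

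The main contribution of this work is a single confidence set that competes, at each law and for each hypothesis, with every diagnostic of bounded range. It loses an arbitrarily small fraction of the sample (Theorem 2). The response must be bounded and the start finite-valued. The competitor must have small size near the hypothesis and keep some power when a small part of the population is removed. For competitors that use only ties between covariates, small size and robustness of power can both be dropped, at the cost of a constant factor in sample size (Theorem 3). The latter result answers a version of the question of Blanc et al. for all symmetric properties, with an unrestricted domain and a vanishing enlargement of the hypothesis.

Section 2 defines local diagnostics. Section 3 presents the confidence set and the main results. Section 4 gives an example in which neighbouring cells reduce the required sample size by a power. Section 5 concludes, and the proofs are in the Appendix.

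## 2 Local diagnostics and local functionals

Write $|\cdot|$ for the $\ell_1$ norm. Let $\mathrm{Lip}$ be the class of functions $g$ on an orthant $\mathbb R_+^L$ with $g(0)=0$ and $|g(a)-g(a')|\le|a-a'|$. The dimension $L$ will be clear from the context.

We observe iid copies of $(X,W)\in\mathbb N^d\times\mathbb W$, where the set $\mathbb W$ of *marks* is finite. A law $P$ is described by the vectors

$$p_x=\big(P(X=x,W=w)\big)_{w\in\mathbb W},\qquad f(x)=|p_x|,$$

with $p_x=0$ for $x\in\mathbb Z^d\setminus\mathbb N^d$. Fix a set $\mathbb K\subseteq\mathbb R_+^{\mathbb W}$ that is closed under multiplication by nonnegative scalars. The model $\mathcal M$ consists of all laws with $p_x\in\mathbb K$ for every $x$.

In regression we take $W=(r(X),Y)$. Here $Y\in\{0,\dots,y_*\}$, and $r$ takes its values in a fixed finite subset of $(0,\infty)$. The set $\mathbb K$ consists of the vectors that charge at most one value of $r$. Validity on $\mathcal M$ then means validity for every such start, every design and every conditional law of $Y$. The start may be fitted on an independent pilot sample and rounded.

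Fix an integer $R\ge0$. The *$R$-pattern* of a sample records the marks $W_i$, the pairs $(i,j)$ with $|X_i-X_j|_\infty\le R$, and the differences $X_i-X_j$ for those pairs. A statistic is *$R$-local* if it is a possibly randomized function of the $R$-pattern. The $0$-local statistics are those invariant under relabelling of the cells.

**Example 1.** Consider a product of discrete triangular kernels with arms at most $R$ (Kokonendji, Senga Kiessé and Zocchi, 2007). The estimated corrections $\widehat\delta_n(X_i)$ and $\widehat\omega_n(X_i)$ are $R$-local, and so is the cross-validated bandwidth matrix. The same holds for the corrections standardized by kernel variance estimates, their histogram, their Shapiro–Wilk statistic, and the proportion of them lying in $[-1.96,1.96]$.

Let $v=(2R+1)^d$, and let $p_{[x]}=(p_{x+z})_{|z|_\infty\le R}$ be the window of $P$ at $x$. For laws, or more generally finite measures, put

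$$D_R(P,Q)=\frac1v\,\sup_{g\in\mathrm{Lip}}\Big|\sum_{x\in\mathbb Z^d}\{g(p_{[x]})-g(q_{[x]})\}\Big|\;\le\;\sum_x|p_x-q_x| .$$

When $R=0$ and $|\mathbb W|=1$, this is the $\ell_1$ distance between the sorted probabilities. A *local functional* has the form $\Theta(P)=\sum_xg(p_{[x]})$, with $g$ Lipschitz and $g(0)=0$. It satisfies $|\Theta(P)-\Theta(Q)|\le\Lambda D_R(P,Q)$ for some constant $\Lambda$.

**Example 2.** The lack-of-fit measures $\mathbb E\,\delta(X)^2$ and $\mathbb E\{\omega(X)-1\}^2$ are local functionals with $R=0$. Next, let $K\ge0$ be a kernel supported in $\{|z|_\infty\le R\}$ with $K(0)>0$, and put

$$\mathsf Su(x)=\frac{\sum_zK(z)f(x+z)u(x+z)}{\sum_zK(z)f(x+z)} .$$

The smoothing biases of the unguided, additive and multiplicative estimators are $\mathsf Sm-m$, $\mathsf S\delta-\delta$ and $r(\mathsf S\omega-\omega)$. Their mean squares under $f$, and the differences between these, are local functionals. Indeed, each summand is $f(x)$ times a polynomial in bounded ratios of linear forms. Every denominator is at least a constant times $f(x)$, so the summand has bounded gradient.

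Finally, for a hypothesis $\mathcal H\subseteq\mathcal M$ and a law $P$, define

$$\mathcal H^\epsilon=\{Q'\in\mathcal M:\ D_R(Q',Q)\le\epsilon\text{ for some }Q\in\mathcal H\},$$

$$\mathcal S_\epsilon(P)=\{P(\,\cdot\mid X\in E):\ P(X\in E)\ge1-\epsilon\}.$$

We call the members of $\mathcal S_\epsilon(P)$ *subpopulations* of $P$. The size of a test on a set of laws is its supremum rejection probability over that set.

## 3 A confidence set for the model

### 3.1 Construction

A *tiling* is a partition of $\mathbb Z^d$ into the blocks $u+bz+\{0,\dots,b-1\}^d$, $z\in\mathbb Z^d$. Here $b\ge1$ is the side and $u\in\{0,\dots,b-1\}^d$ is the shift. Enumerate all tilings, beginning with $b=1$, and assign the level $\alpha_j=\alpha2^{-j}$ to the $j$th, where $\alpha\in(0,1)$.

Let $n\ge2$ and $t=n-n^{2/3}$. Draw an independent Poisson variable $N$ with mean $t$. If $N>n$, report $\widehat{\mathcal C}_n=\mathcal M$. Otherwise use the first $N$ observations as follows.

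Fix a tiling and put $L=b^d|\mathbb W|$. Each block $B$ has a vector of probabilities $q_B\in\mathbb R_+^L$ under a law $Q$, and an observed vector of counts in $\mathbb N^L$. Both are indexed by position in the block and by mark. For $k\in\mathbb N^L\setminus\{0\}$, let $F_k$ be the number of blocks with count vector $k$. The sequence $F$ is called the *fingerprint*. Its Poisson expectation under $Q$ is

$$\Phi_k(Q)=\sum_B\pi_k(tq_B),\qquad \pi_k(\lambda)=e^{-|\lambda|}\prod_{l=1}^L\frac{\lambda_l^{k_l}}{k_l!}.$$

We compare such sequences in two ways:

$$\Delta(a,a')=\sum_{k\ne0}w_k\big(\sqrt{a_k}-\sqrt{a'_k}\big)^2,\qquad \|a-a'\|=\sup_{g\in\mathrm{Lip}}\Big|\sum_{k\neq0}g(k)(a_k-a'_k)\Big| .$$

The weights are given by $w_k^{-1}=|k|(|k|+1)\binom{|k|+L-1}{L-1}$. They sum to one, and $w_k^{-1}\le(3L)^{|k|}$. Put

$$e_L(t)=\inf_{J\in\{1,2,\dots\}}\Big\{(2\sqrt L+4)J^{-1/4}\,t+\sqrt{(J+1)^{L+1}t}\Big\},$$

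so that $e_L(t)=o(t)$ for fixed $L$.

The set $\widehat{\mathcal C}_n$ consists of the laws $Q\in\mathcal M$ such that, for every $j$, the $j$th tiling gives

$$\Delta\{F,\Phi(Q)\}\le 2/\alpha_j\qquad\text{and}\qquad\|F-\Phi(Q)\|\le2e_L(t)/\alpha_j. \tag{1}$$

No kernel, bandwidth or range has to be chosen.

**Theorem 1.** *For every $n\ge2$ and $P\in\mathcal M$, we have $\Pr_P(P\in\widehat{\mathcal C}_n)\ge1-\alpha$.*

*Proof.* See Appendix.

### 3.2 Model diagnostics

By Theorem 1, rejecting every hypothesis disjoint from $\widehat{\mathcal C}_n$ has familywise level $\alpha$. The main result shows that this rule rejects whatever a suitable local test can reject.

**Theorem 2.** *Fix $R\ge0$ and $\epsilon,\beta\in(0,1)$. There are $\eta>0$ and $n_0$, depending only on $d,|\mathbb W|,\alpha,R,\epsilon,\beta$, such that the following holds for all $n\ge n_0$ and $P\in\mathcal M$. With $P$-probability at least $1-\beta$, the set $\widehat{\mathcal C}_n$ is disjoint from every $\mathcal H\subseteq\mathcal M$ for which some $R$-local test*

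1. *uses at most $(1-\epsilon)n$ observations,*
2. *has size at most $\eta$ on $\mathcal H^\epsilon$, and*
3. *has power at least $\beta$ at every law in $\mathcal S_\epsilon(P)$.*

*If $R=0$ and $n\max_xf(x)\le C$, then condition 3 is needed only at $P$ itself, with $\eta$ and $n_0$ depending also on $C$.*

*Proof.* See Appendix.

The competing test may depend on $P$, $\mathcal H$ and $n$ in any way. Since $\epsilon$ is arbitrary, the theorem involves no constant-factor loss in sample size.

For a local functional $\Theta$, put $\widehat\Theta_n^+=\sup\{\Theta(Q):Q\in\widehat{\mathcal C}_n\}$. These upper bounds hold simultaneously for all $\Theta$ with probability at least $1-\alpha$. Lower bounds are obtained from $-\Theta$.

**Corollary 1.** *Fix $\epsilon,\beta\in(0,1)$ and a local functional $\Theta$ of range $R$. Let $U_n$ be $R$-local statistics of at most $(1-\epsilon)n$ observations, with*

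$$\sup_{Q\in\mathcal M}\Pr\nolimits_Q\{U_n<\Theta(Q)\}\to0 .$$

*Let $P_n\in\mathcal M$, and let $u_n$ be numbers such that $\Pr_{P'}(U_n\le u_n)\ge\beta$ for all $P'\in\mathcal S_\epsilon(P_n)$. Then $\widehat\Theta_n^+\le u_n+o_p(1)$ under $P_n$.*

*Proof.* Take $0<\epsilon'\le\epsilon$ and $\mathcal H=\{\Theta>u_n+\Lambda\epsilon'\}$. On $\mathcal H^{\epsilon'}$ we have $\Theta>u_n$, so the test that rejects when $U_n\le u_n$ has size tending to zero. Apply Theorem 2 with $\epsilon'$ and any $\beta'\le\beta$. ∎

By Example 2, the corollary applies to certifying that a start is nearly correct. It also applies to certifying that a start reduces the smoothing bias, or that one type of correction has less bias than the other.

For tests that use only ties, a constant factor in sample size removes both the subpopulations and the requirement of small size.

**Theorem 3.** *Let $R=0$, $\gamma\in(0,1)$ and $\kappa=\alpha\gamma^2/(200|\mathbb W|)$. There are $n_0$ and a sequence $\epsilon_n\to0$, depending only on $|\mathbb W|,\alpha,\gamma$, such that the following holds for all $n\ge n_0$ and $P\in\mathcal M$. With $P$-probability at least $1-\alpha$, the set $\widehat{\mathcal C}_n$ is disjoint from every $\mathcal H\subseteq\mathcal M$ with this property: some $0$-local test using at most $\kappa n$ observations has power at $P$ exceeding its size on $\mathcal H^{\epsilon_n}$ by at least $\gamma$.*

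*Proof.* See Appendix.

**Remark 1.** Both proofs start from a law $Q$ that the confidence set fails to exclude. They build a law near $Q$ that the competitor cannot separate from $P$, or from a subpopulation of $P$. This law keeps the blocks of $P$ that would be hit by a fictitious extra sample, and takes from $Q$ the blocks that would be missed.

Several ingredients are known. Exchanging light cells and approximating fingerprints by Poisson variables go back to Raskhodnikova et al. (2009) and Valiant (2011). The thinning identity (4) below is of the kind used by Good and Toulmin (1956). Cutting a lattice along a shifted grid is due to Hochbaum and Maass (1985); see Newman and Sohler (2013) for related cuts in property testing. To our knowledge, the random exchange and the resulting bound on the divergence at each law are new.

## 4 An illustration

We give an exact example in place of simulations. Take $d=1$, $Y\in\{0,1\}$, $m=r\equiv1/2$ and $\Theta=\mathbb E\,\delta(X)^2$. Fix $J\ge3$, put $s_j=j/(J+1)$, and let $M\to\infty$ through multiples of $J$.

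The design charges $M$ pairs of cells $\{2i,2i+1\}$, located anywhere. For each $j=1,\dots,J$, exactly $M/J$ of the pairs have probabilities $s_j/M$ and $(1-s_j)/M$. The start is correct, and the task is to certify this.

**Proposition 1.** *Suppose that $n/M^{2/3}\to\infty$ and $n/M^{J/(J+1)}\to0$.*

*(i) $\widehat\Theta_n^+\le o_p(1)$.*

*(ii) There is $c>0$, depending only on $J$, such that every $0$-local upper bound $U_n$ with coverage at least $1-\alpha$ on $\mathcal M$ satisfies $\Pr(U_n\ge c)\ge1-\alpha-o(1)$.*

*Proof.* See Appendix.

Thus the confidence set certifies the start once $n\gg M^{2/3}$, when almost all the cells are still empty. Diagnostics that use only replicates need at least of order $M^{J/(J+1)}$ observations, and this exponent can be arbitrarily close to one. The exponent $2/3$ comes from triple coincidences, as in Batu and Canonne (2017).

## 5 Concluding remarks

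For bounded counts and a finite-valued start, two distances between observed and expected fingerprints suffice to match all finite-range diagnostics, in the sense of Theorem 2. The same confidence set serves for every design, every fixed range and every local functional.

The comparison does not cover ranges that grow with $n$. Nor does it cover procedures that use absolute positions, such as the prior list of cells of Lee and Barber (2021). The constants $\eta$ and $n_0$ are not practical, we give no rate for $\epsilon_n$, and we do not address computation. We do not know whether the subpopulations can be removed from Theorem 2 in general.

## Appendix

Fix a tiling. Let $\mu_P$ be the counting measure of the nonzero vectors $tp_B$, so that $\int|\lambda|\,d\mu_P=t$. For measures on $\mathbb R_+^L\setminus\{0\}$, write

$$\Phi_k(\mu)=\int\pi_k\,d\mu,\qquad \|\mu-\mu'\|=\sup_{g\in\mathrm{Lip}}\Big|\int g\,d(\mu-\mu')\Big| .$$

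We call $\int|\lambda|\,d\mu$ the *weight* of $\mu$. Sums over $k$ exclude $k=0$ unless stated otherwise. We write KL for the Kullback–Leibler divergence, and $\mathrm{kl}(a,a')=a\log(a/a')-a+a'$ for its value between Poisson laws with means $a$ and $a'$. Note that $\mathrm{kl}(a,a')\le(a-a')^2/a'$.

### Proof of Theorem 1

Extend the sample to an infinite iid sequence, so that $F$ is defined even when $N>n$. The count vectors $N_B$ are then independent, with independent Poisson coordinates and means $\lambda_B=tp_B$. We claim that

$$\mathbb E\,\Delta\{F,\Phi(P)\}\le1,\qquad \mathbb E\|F-\Phi(P)\|\le e_L(t). \tag{2}$$

Each $F_k$ is a sum of independent indicators, so $\mathrm{Var}\,F_k\le\Phi_k$. Hence $\mathbb E(\sqrt{F_k}-\sqrt{\Phi_k})^2\le1$, which gives the first bound.

For the second, fix $J$ and put $T=\sqrt J$. Uniformly in $g\in\mathrm{Lip}$,

$$|g(N_B)-\mathbb Eg(N_B)|\le|N_B-\lambda_B|+\mathbb E|N_B-\lambda_B| .$$

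Also $\mathbb E|N_B-\lambda_B|\le\sqrt{L|\lambda_B|}$. The blocks with $|\lambda_B|>T$ therefore contribute at most $2t\sqrt{L/T}$ in expectation.

Let $F'$ and $\Phi'$ count only the other blocks. These contribute at most $\sum_k|k|\,\mathbb E|F'_k-\Phi'_k|$. Since $\sum_k|k|\Phi'_k\le t$, the Cauchy–Schwarz inequality bounds the terms with $|k|\le J$ by

$$\sum_{|k|\le J}|k|\sqrt{\Phi'_k}\le\sqrt{(J+1)^{L+1}t}.$$

The remaining terms sum to at most $2J^{-1}\sum_k|k|^2\Phi'_k\le2(1+T)t/J$. This proves (2).

By Markov's inequality, $P$ violates (1) for the $j$th tiling with probability at most $\alpha_j$. Summing over $j$ proves the theorem. ∎

Say that $P$ and $Q$ are *$A$-matched* for a tiling if

$$\Delta\{\Phi(P),\Phi(Q)\}\le A\qquad\text{and}\qquad\|\Phi(P)-\Phi(Q)\|\le Ae_L(t).$$

Chebyshev's inequality gives $\Pr(N>n)\le n^{-1/3}$. Combining this with (1), (2) and the triangle inequalities for $\sqrt\Delta$ and $\|\cdot\|$, we obtain, for every $j$ and $\beta'>0$,

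$$\Pr\Big\{\text{every }Q\in\widehat{\mathcal C}_n\text{ is }\big(\tfrac4{\alpha_j}+\tfrac4{\beta'}\big)\text{-matched with }P\text{ for tiling }j\Big\}\ge1-\beta'-n^{-1/3}. \tag{3}$$

### Three lemmas

We use Theorem 1 of Kontoyiannis, Harremoës and Johnson (2005). If $S$ is a sum of independent Bernoulli variables with means $s_i<1$ and $a=\sum s_i>0$, then

$$\mathrm{KL}\{S\,\|\,\mathrm{Poi}(a)\}\le\frac1a\sum_i\frac{s_i^3}{1-s_i}.$$

By lower semicontinuity, this extends to countable sums with finite mean.

**Lemma 1.** *Countably many items independently receive labels in a disjoint union $\{0\}\cup\mathcal K\cup\mathcal G$ of countable sets. Suppose that the expected number of nonzero labels is finite, and that for all $i$ and all $k\in\mathcal K$,*

$$\Pr(i\text{ receives }k)\le c_k\Pr(i\text{ receives }0).$$

*Let $G$ list the items with labels in $\mathcal G$, together with their labels. Let $S_k$ count the items labelled $k$, and put $\nu_k=\mathbb ES_k$. Then, for any means $\bar\nu_k$,*

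$$\mathrm{KL}\Big\{\mathcal L(G,S)\,\Big\|\,\mathcal L(G)\otimes\bigotimes_k\mathrm{Poi}(\bar\nu_k)\Big\}\le\sum_k\{c_k+\mathrm{kl}(\nu_k,\bar\nu_k)\}.$$

*Proof.* Enumerate $\mathcal K$. At stage $k$, reveal $G$ and the items whose labels precede $k$, with those labels. Call the other items *open*. Let $y_i$ be the probability that item $i$ receives $k$, and let $o_i$ be the probability that it is open.

Given the revealed information, $S_k$ is a sum of independent Bernoulli variables over the open items, with means $s_i=y_i/o_i$. Since $o_i\ge y_i+\Pr(i\text{ receives }0)$, we have $s_i\le\bar s:=c_k/(1+c_k)$. The conditional mean $a$ of $S_k$ satisfies

$$\mathbb Ea=\nu_k,\qquad\mathrm{Var}\,a\le\sum_is_i^2o_i\le\bar s\nu_k .$$

The conditional divergence of $S_k$ from $\mathrm{Poi}(\bar\nu_k)$ equals its divergence from $\mathrm{Poi}(a)$ plus $\mathrm{kl}(a,\bar\nu_k)$. The first term is at most $\bar s^2/(1-\bar s)$. The second has expectation

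$$\mathbb E\,\mathrm{kl}(a,\nu_k)+\mathrm{kl}(\nu_k,\bar\nu_k)\le\bar s+\mathrm{kl}(\nu_k,\bar\nu_k).$$

Now $\bar s^2/(1-\bar s)+\bar s=c_k$. By convexity, conditioning only on $G$ and the earlier counts cannot increase the expected divergence. The chain rule completes the proof. ∎

Fix $\rho\in(0,1)$ and put $\phi(\lambda)=e^{-(1-\rho)|\lambda|}$. The choice of $\phi$ is dictated by the identity

$$\phi(\lambda)\,\pi_k(\rho\lambda)=\rho^{|k|}\pi_k(\lambda). \tag{4}$$

**Lemma 2.** *Let $\mu$ have weight $t$. Let $\Xi$ be a Poisson process with intensity $\phi\mu$. Alternatively, if $\mu$ is a counting measure, let $\Xi$ retain each of its points $\lambda$ independently with probability $\phi(\lambda)$. Then $\mathbb E\|\Xi-\phi\mu\|=o(t)$, uniformly in $\mu$ for fixed $L$ and $\rho$.*

*Proof.* Fix $\varepsilon,T>0$. Split $\{T/2<|\lambda|\le T\}$ into finitely many Borel sets of diameter at most $\varepsilon T/2$. Their images under multiplication by $1,\frac12,\frac14,\dots$ form a partition $(V_i)$ of $\{0<|\lambda|\le T\}$.

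Choose $a_i\in V_i$. On $V_i$ we have $|\lambda-a_i|\le\varepsilon|\lambda|$ and $|a_i|\le2|\lambda|$. Moreover $C=\sum_i|a_i|<\infty$ and $\mathrm{Var}\,\Xi(V_i)\le\mu(V_i)$. Replacing $g$ by $g(a_i)$ on $V_i$ gives

$$\mathbb E\|\Xi-\phi\mu\|\le2e^{-(1-\rho)T}t+2\varepsilon t+\sum_i|a_i|\sqrt{\mu(V_i)} .$$

The last sum is at most $\sqrt{2Ct}$ by the Cauchy–Schwarz inequality. Divide by $t$, and let $t\to\infty$, then $\varepsilon\to0$ and $T\to\infty$. ∎

**Lemma 3.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,L,\rho)$ such that all measures $\mu,\mu'$ of weight $t$ satisfy*

$$\|(1-\phi)(\mu-\mu')\|\le2\varepsilon t+C\|\Phi(\mu)-\Phi(\mu')\| .$$

*Proof.* For $g\in\mathrm{Lip}$, put $u=(1-\phi)g$. This function is $2$-Lipschitz, and $|u(\lambda)|\le\min(|\lambda|,|\lambda|^2)$. Define

$$\chi_g(\lambda)=\frac1{|\lambda|}\Big\{u(\lambda)-\sum_{|k|\ge2}u(k)\pi_k(\lambda)\Big\},\qquad\chi_g(0)=0 .$$

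Since $\sum_{|k|\ge2}|k|\pi_k(\lambda)\le|\lambda|^2$, we have $|\chi_g(\lambda)|\le2|\lambda|$. Comparing $u(\lambda)$ with its Poisson average gives

$$|\chi_g(\lambda)|\le2\sqrt{L/|\lambda|}+e^{-|\lambda|}.$$

The expression in braces is Lipschitz uniformly in $g$, by the monotone coupling of Poisson variables. By the Arzelà–Ascoli theorem, the family $\{\chi_g\}$ is relatively compact in $C_0(\mathbb R_+^L)$.

The span of the functions $\pi_k$, $k\in\mathbb N^L$, is dense in this space. Indeed, if a finite signed measure annihilates them, then all derivatives of its Laplace transform vanish at $(1,\dots,1)$, so the measure is zero. There is therefore a finite list of finite combinations of the $\pi_k$ such that each $\chi_g$ is uniformly within $\varepsilon$ of a member of the list.

We have $|\lambda|\pi_k(\lambda)=\sum_l(k_l+1)\pi_{k+\mathbf e_l}(\lambda)$, where the $\mathbf e_l$ are the unit vectors. It follows that

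$$\Big|u(\lambda)-\sum_kh(k)\pi_k(\lambda)\Big|\le\varepsilon|\lambda| ,$$

where $h$ is the sum of $u\mathbf 1_{\{|k|\ge2\}}$ and one of finitely many finitely supported functions vanishing at $0$. Thus $h$ is $C$-Lipschitz on $\mathbb N^L$ with $C$ independent of $g$, and it extends to $\mathbb R_+^L$ with the same constant. Integrate against $\mu-\mu'$ and take the supremum over $g$. ∎

### The exchange of blocks

Let $P$ and $Q$ be $A$-matched. Choose $\vartheta\in[0,1)$ and a function $\zeta$ with $0\le\zeta\le1-\phi$. Independently declare each point $\lambda$ of $\mu_P$ to be *soft* with probability $\phi(\lambda)$, *deleted* with probability $\zeta(\lambda)$, and *hard* otherwise. Denote the three counting measures by $\mu_s$, $\mu_d$ and $\mu_h$.

Put $\bar\mu=(1-\vartheta)\mu_Q+\vartheta\mu_P$. Let $\Xi$ be an independent Poisson process with intensity $\phi\bar\mu$, and define

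$$\mu_1=\mu_h+\mu_s,\qquad\mu_2=\mu_h+\Xi .$$

The measure $\mu_2$ is close to $\mu_Q$. Indeed,

$$\mu_2-\mu_Q=(\Xi-\phi\bar\mu)-(\mu_s-\phi\mu_P)+(1-\phi)(\mu_P-\mu_Q)+\vartheta\phi(\mu_P-\mu_Q)-\mu_d .$$

Lemma 2 controls the first two terms. Lemma 3 and $e_L(t)=o(t)$ control the third. Hence

$$\|\mu_2-\mu_Q\|\le\int|\lambda|\,d\mu_d+2\vartheta t+\xi,\qquad\mathbb E\xi=o(t), \tag{5}$$

uniformly over $A$-matched pairs, for fixed $A$, $L$ and $\rho$.

Now give each point $\lambda$ of $\mu_i$ an independent Poisson count vector with mean $\rho\lambda$. Let $\mathcal L_i$ be the unconditional law of the resulting fingerprint. Let $G$ list the hard points with nonzero counts, together with their counts.

Under $\mu_2$, the points of $\Xi$ contribute independent Poisson numbers of each count vector $k$. These numbers are independent of $G$, and by (4) their means are $\rho^{|k|}\Phi_k(\bar\mu)$.

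Under $\mu_1$, a point $\lambda$ of $\mu_P$ is soft with count vector $k$ with probability $\rho^{|k|}\pi_k(\lambda)$. It contributes nothing with probability at least $\max\{\zeta(\lambda),e^{-\rho|\lambda|}\}$. Lemma 1 and data processing give

$$\mathrm{KL}(\mathcal L_1\|\mathcal L_2)\le\sum_k\Big[c_k+\rho^{|k|}\,\mathrm{kl}\{\Phi_k(P),\Phi_k(\bar\mu)\}\Big],\qquad c_k=\sup_\lambda\frac{\rho^{|k|}\pi_k(\lambda)}{\max\{\zeta(\lambda),e^{-\rho|\lambda|}\}} . \tag{6}$$

### Proof of Theorem 2

*Step 1: choice of the tiling.* Put $\vartheta=\epsilon/10$ and $\rho=1-\epsilon/4$. Take $b=1$ if $R=0$, and $b=\lceil2Rd/\vartheta\rceil$ otherwise. The *core* of a block consists of the cells at positions $\{0,\dots,b-2R-1\}^d$. The other cells form the *margin*.

Distinct cores are at distance at least $2R+1$, so no window meets two cores. Margins occupy a fraction at most $2Rd/b\le\vartheta$ of the positions. Averaging over shifts, we can choose one for which $P(X\in\text{margins})\le\vartheta$.

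There are finitely many shifts, so the level $\alpha_j$ of this tiling is bounded below independently of $P$. Apply (3) with $\beta'=\beta/2$. For large $n$, with probability at least $1-\beta$, every $Q\in\widehat{\mathcal C}_n$ is $A$-matched with $P$, where $A$ depends only on the fixed parameters.

It remains to prove a deterministic statement: if $Q\in\mathcal H$ is $A$-matched with $P$, then no test $\psi$ satisfies conditions 1–3. All remainders below are uniform in $P$, $Q$ and $\psi$.

*Step 2: bounded divergence.* Choose $T$ with $e^{-(1-\rho)T/2}\le\vartheta$, and put

$$\zeta(\lambda)=\sqrt{\phi(\lambda)}\,\mathbf 1_{\{|\lambda|>T\}} .$$

Then $\zeta\le\vartheta$ and $\zeta\le1-\phi$. Let $\rho'=(1+\rho)/2$.

For $|\lambda|\le T$, the ratio defining $c_k$ is at most $e^T\rho^{|k|}$. For $|\lambda|>T$, it is at most

$$\sqrt{\phi(\lambda)}\,\pi_k(\rho\lambda)=(\rho/\rho')^{|k|}\pi_k(\rho'\lambda).$$

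Thus $c_k\le e^T(\rho/\rho')^{|k|}$, which is summable over $k$.

Next, suppose that $\bar a=(1-\vartheta)a'+\vartheta a$. Then $\bar a\ge\vartheta a$, and $\bar a$ lies between $a$ and $a'$. Therefore

$$\mathrm{kl}(a,\bar a)\le\frac{(a-\bar a)^2}{\bar a}\le\frac4\vartheta\big(\sqrt a-\sqrt{a'}\big)^2 .$$

Since $w_k^{-1}$ grows polynomially in $|k|$, inequality (6) gives

$$\mathrm{KL}(\mathcal L_1\|\mathcal L_2)\le C_*:=e^T\sum_k(\rho/\rho')^{|k|}+\frac{4A}\vartheta\max_k\frac{\rho^{|k|}}{w_k}<\infty . \tag{7}$$

*Step 3: the two random laws.* The weight of $\mu_d$ has mean at most $\vartheta t$. Its variance is at most $\int\zeta|\lambda|^2d\mu_P=O(t)$. It is therefore at most $\vartheta t+o_p(t)$.

Let $E$ be the union of the cores of the blocks that were not deleted, and put $P'=P(\,\cdot\mid X\in E)$. Then $P(X\in E)\ge1-2\vartheta-o_p(1)$. With probability tending to one, this is at least $1-\epsilon/4$, and so $P'\in\mathcal S_\epsilon(P)$.

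For a counting measure $\sigma$ of block vectors, construct a measure $\sigma^\circ$ on $\mathbb N^d\times\mathbb W$ as follows. Set the margin coordinates of each vector to zero, divide by $t$, and place the vectors in distinct blocks contained in $\mathbb N^d$.

No window meets two cores, and each cell belongs to $v$ windows. Hence, for $g\in\mathrm{Lip}$,

$$v^{-1}\sum_xg(\sigma^\circ_{[x]})=t^{-1}\int\tilde g\,d\sigma$$

for some $\tilde g\in\mathrm{Lip}$ that does not depend on $\sigma$. It follows that

$$D_R(\mu_2^\circ,Q)\le t^{-1}\|\mu_2-\mu_Q\|+Q(X\in\text{margins}).$$

The sum of the margin coordinates is a linear function in $\mathrm{Lip}$. The second matching condition therefore gives $Q(X\in\text{margins})\le\vartheta+o(1)$. Together with (5), this yields $D_R(\mu_2^\circ,Q)\le4\vartheta+o_p(1)$.

Taking $g=|\cdot|$ shows that the total mass of $\mu_2^\circ$ differs from one by at most $D_R(\mu_2^\circ,Q)$. Let $Q'$ be $\mu_2^\circ$ normalized to a probability. Then

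$$D_R(Q',Q)\le8\vartheta+o_p(1).$$

Each cell vector of $Q'$ is a nonnegative multiple of a cell vector of $P$ or $Q$, so $Q'\in\mathcal M$. Thus $Q'\in\mathcal H^\epsilon$ with probability tending to one.

*Step 4: transfer of the test.* Let $\psi$ use $n'\le(1-\epsilon)n$ observations. Given the count vectors of the blocks, discard the observations in the margins. If fewer than $n'$ remain, do not reject. Otherwise select $n'$ of them without replacement, in random order, and apply $\psi$.

Observations in different cores are more than $R$ apart. The conditional rejection probability is therefore a function $\bar\psi$ of the fingerprint alone.

Given $\mu_1$, the retained observations form a Poisson sample from $P'$, with mean size $\rho tP(X\in E)$. With probability tending to one, this mean is at least $(1-\epsilon/2)t$ and there are at least $n'$ observations. Condition 3 gives

$$\int\bar\psi\,d\mathcal L_1\ge\beta-o(1).$$

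Given $\mu_2$, the retained observations form a Poisson sample from $Q'$. Condition 2 gives

$$\int\bar\psi\,d\mathcal L_2\le\eta+o(1).$$

For large $n$, these two integrals are at least $\beta/2$ and at most $2\eta$, respectively. Data processing and (7) then imply

$$\frac\beta2\log\frac1{2\eta}-\log2\le C_* .$$

This is false for $\eta=\frac14\exp\{-2(C_*+\log2)/\beta\}$, which proves the main assertion.

Finally, suppose that $R=0$ and $n\max_xf(x)\le C$. Take $T\ge C$. There are then no margins and no deletions, so $P'=P$. ∎

### Proof of Theorem 3

Use the tiling by single cells, so that $L=|\mathbb W|$. Apply (3) with $\beta'=\alpha/2$. For large $n$, with probability at least $1-\alpha$, every $Q\in\widehat{\mathcal C}_n$ is $A$-matched with $P$, where $A=16/\alpha$.

Fix such a $Q$. Perform the exchange with $\zeta=0$, $\vartheta=0$ and $\rho=2\kappa=\alpha\gamma^2/(100L)$. Then $\mu_1=\mu_P$, and

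$$c_k\le\{\rho/(1-\rho)\}^{|k|}\le(2\rho)^{|k|},\qquad\sum_kc_k\le4L\rho .$$

Let $\mathcal L_*$ be defined like $\mathcal L_2$, but with $\mu_P$ in place of $\bar\mu$. By (6) and Pinsker's inequality, the total variation distance satisfies $\mathrm{TV}(\mathcal L_1,\mathcal L_*)\le\sqrt{2L\rho}$.

The laws $\mathcal L_*$ and $\mathcal L_2$ differ only in their independent Poisson parts. The Hellinger bound for products of Poisson laws, with $w_k^{-1}\le(3L)^{|k|}$, gives

$$\mathrm{TV}(\mathcal L_*,\mathcal L_2)^2\le\sum_k\rho^{|k|}\Big(\sqrt{\Phi_k(P)}-\sqrt{\Phi_k(Q)}\Big)^2\le3L\rho A .$$

Hence $\mathrm{TV}(\mathcal L_1,\mathcal L_2)\le9\sqrt{L\rho/\alpha}=0.9\gamma$.

By (5), we have $\mathbb E\|\mu_2-\mu_Q\|\le a_nt$ for a sequence $a_n\to0$ that does not depend on $P$ or $Q$. Put $\epsilon_n=2\sqrt{a_n}$. As in Step 3, the normalized law $Q'$ satisfies $D_0(Q',Q)\le\epsilon_n$ with probability tending to one.

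A Poisson variable with mean $\rho t$ exceeds $\kappa n$ with probability tending to one. Suppose that $Q\in\mathcal H$. The argument of Step 4 shows that, for any $0$-local test using at most $\kappa n$ observations, the power at $P$ exceeds the size on $\mathcal H^{\epsilon_n}$ by at most $0.9\gamma+o(1)$. This is less than $\gamma$ for large $n$. ∎

### Proof of Proposition 1

*(i)* Use the tiling by the pairs $\{2i,2i+1\}$. Put $\ell=t/M$, so that $\ell\to0$ and $M\ell^3\to\infty$. By (3), it suffices to show that $\Theta(Q)\to0$ uniformly over $A$-matched laws $Q$, for each fixed $A$.

For $|k|\le3$ we have $\Phi_k(P)\le M\ell^{|k|}$. Matching therefore gives $|\Phi_k(Q)-\Phi_k(P)|=o(M\ell^{|k|})$.

Put $a_B=Mq_B$. Let $\Pi$ be a fixed polynomial of degree at most three with no constant term. Then $\sum_Be^{-\ell|a_B|}\Pi(a_B)$ differs by $o(M)$ from its value under $P$.

Let $\iota_x=M|q_x|\,\delta(x)$, with $\delta$ computed under $Q$. This is a linear function of $a_B$ for the block $B$ containing $x$. We apply the preceding observation to the polynomials $|a|$, $|a|(|a|-1)^2$ and $\sum_{x\in B}\iota_x^2$. The last two vanish on every block of $P$. Since $\sum_B|a_B|=M$, each of the following sums is $o(M)$:

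$$\sum_B(1-e^{-\ell|a_B|})|a_B|,\qquad\sum_{B:\,|a_B|<1/2}e^{-\ell|a_B|}|a_B|,\qquad\sum_Be^{-\ell|a_B|}\sum_{x\in B}\iota_x^2 .$$

At most $2M$ blocks have $|a_B|\ge1/2$. By the Cauchy–Schwarz inequality, the sum of $e^{-\ell|a_B|}|\iota_x|$ over their cells is also $o(M)$. Finally, $M\Theta(Q)\le\sum_x|\iota_x|$ and $\sum_{x\in B}|\iota_x|\le|a_B|$. Combining these bounds gives $\Theta(Q)=o(1)$.

*(ii)* Work with single cells and a Poisson sample of mean size $2n$, and now put $\ell=2n/M\to0$. For each $j$, the law $P$ has $2M/J$ cells with expected count $\ell s_j$, divided equally between the two responses. Apply Lemma 1 with $\mathcal G=\emptyset$ and $c_k=\ell^{|k|}$. The fingerprint is within $o(1)$, in total variation, of independent Poisson variables with the same means.

Solve the Vandermonde system

$$\sum_{j=1}^J\xi_js_j^i=\mathbf 1_{\{i=1\}},\qquad i=1,\dots,J .$$

Choose $c_0>0$, depending only on $J$, so that $\theta_j=2/J-c_0\xi_je^{\ell s_j}\ge0$ for all $j$ and all $\ell\le1$. Put $\varsigma=n^{-2}$. Construct a random family of cells from independent Poisson numbers of the following kinds.

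- For each $j$, take on average $M\theta_j$ cells with expected count $\ell s_j$, divided equally between the responses.
- For each $y\in\{0,1\}$, take on average $c_0ne^\varsigma/\varsigma$ cells with expected count $\varsigma$, in which $Y=y$ surely.

The unconditional fingerprint has independent Poisson coordinates. By the choice of the $\xi_j$, their means agree exactly with those under $P$ when $|k|=1$. The differences for $2\le|k|\le J$ sum to $O(n\varsigma)$. The means for $|k|>J$ sum to $O(M\ell^{J+1}+n\varsigma)=o(1)$ under both constructions. The two fingerprint laws are therefore within $o(1)$ in total variation.

The random family has total expected count $2n\{1+o_p(1)\}$. The cells of the second kind carry a fraction $c_0+o_p(1)$ of it. After normalization, the family defines a law $Q'\in\mathcal M$ with $\Theta(Q')=c_0/4+o_p(1)$.

Put $c=c_0/8$. The test that rejects when $U_n<c$ has size at most $\alpha$ on $\{\Theta\ge c\}$. Subsampling as in Step 4 shows that its rejection probability under $P$ is at most $\alpha+o(1)$. ∎
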